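# Projection Pursuit Learning: The Optimal Number of Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

How many hidden units does a projection pursuit learning network need for a function with given angular and radial oscillation? Zhao and Atkeson computed the error of one Monte Carlo scheme on the Gaussian basis elements of angular degree $n$ and radial degree $m$. We solve the corresponding problem for the best possible scheme. In every dimension $d\ge3$, the number of directions needed for relative squared error $\epsilon$ is of order

$$K(n+K)^{d-2},\qquad K=\min\left\{m+1,\ \sqrt{(m+1)\log(1/\epsilon)}\right\},$$

uniformly in $n$, $m$ and $\epsilon\le 1/2$. One set of directions attains this order for all spherical harmonics of degree $n$. The lower bound holds on average over the harmonic, with directions adapted to it and with no bound on the node functions. At a fixed total degree and accuracy, the hardest elements are therefore neither radial nor harmonic.

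## 1 Introduction

A projection pursuit learning network with a finite set $X$ of unit directions computes a sum of ridge functions

$$\hat f(\mathbf x)=\sum_{\eta\in X}g_\eta(\eta^T\mathbf x). \tag{1}$$

Both the directions and the node functions $g_\eta$ may be chosen to fit the target (Friedman and Stuetzle, 1981). We study how large $X$ must be when the error is measured in $L^2(\phi_d)$, where $\phi_d$ is the standard Gaussian measure on $R^d$.

Donoho and Johnstone (1989) analyzed equispaced directions in two dimensions. Zhao and Atkeson carried the question to all dimensions. They used basis elements $J_{njm}$, which are products of a harmonic polynomial of degree $n$ and a Laguerre polynomial of degree $m$ in $|\mathbf x|^2/2$. Their main theorem states that a Monte Carlo scheme with $N$ independent uniform directions has average relative squared error

$$ARE=\frac{\lambda_{nmd}\,\omega_d-1}{N},\qquad \lambda_{nmd}\,\omega_d=\frac{2^{n+2m}\,m!\,\Gamma(n+m+d/2)}{(n+2m)!\,\Gamma(d/2)}. \tag{2}$$

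At a fixed total degree $p=n+2m$, this scheme does best on radial elements ($n=0$) and worst on harmonic elements ($m=0$). Formula (2) does not say what other directions and node functions can achieve.

Later work gives better general schemes. Order $p^{d-1}$ directions represent all polynomials of degree $p$, and this leads to optimal rates for Sobolev classes on a ball (Petrushev, 1998; Maiorov, 1999; Geuchen et al., 2024). Oskolkov (2008) showed that on the disc, free directions help much more for harmonic functions than for radial ones. Konovalov, Leviatan and Maiorov (2008) treated radial classes on balls. Kernel quadrature (Bach, 2017; Belhadji, Bardenet and Chainais, 2020) applies to our problem through the kernel $(\xi^T\eta)^p$. Its guarantees resolve all angular degrees below $n$ along with $n$, and so call for at least order $n^{d-1}$ directions. Bortolotto, Ganacim and Oliveira (2026) proved Gaussian lower bounds for radial targets, assuming a bound on the norms of the node functions. Canino and Flavi (2025) decomposed a general harmonic polynomial into order $n^{d-2}$ powers of linear forms, but their directions are complex.

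We determine the optimal number of real directions for all $n$, $m$ and $\epsilon$, up to factors that depend only on $d$. For $n$ comparable to $m$ and fixed $\epsilon$, it is of order $p^{d-3/2}$. We know of no earlier bound better than $p^{d-1}$ in this range. Two obstacles must be overcome:

- A set of directions this small cannot resolve all the lower angular degrees. It must single out a narrow band of degrees around $n$.
- Large node functions in nearby directions can cancel, so a lower bound cannot rest on the correlation of the target with one ridge function.

Section 2 gives examples. Section 3 restates the problem in terms of polynomials that vanish on $X$. Section 4 finds good complex directions, and Section 5 replaces them by real ones. Section 6 gives lower bounds, and Section 7 states the main theorem. Proofs are in the appendix.

## 2 Examples of Counting Directions

Fix $d\ge3$ and $\epsilon$, and let $p$ grow. The table gives the order of the number of directions used by each method. The last column comes from Theorem 1.

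| Element | Scheme (2) | Cubature | Optimal |
|---|---|---|---|
| radial, $n=0$ | $p^{(d-1)/2}$ | $p^{(d-1)/2}$ | $p^{(d-1)/2}$ |
| mixed, $n=m$ | $p^{(d-1)/2}(32/27)^{p/3}$ | $p^{d-1}$ | $p^{d-3/2}$ |
| harmonic, $m=0$ | $p^{(d-2)/2}\,2^p$ | $p^{d-1}$ | $p^{d-2}$ |

**Example 1: a harmonic element in three dimensions.** Take an irreducible cubic close to $x_1|\mathbf x|^2$. Suitable sets of $3p$ directions among its real zeros approximate every harmonic element of degree $p$. The error tends to zero as the cubic approaches $x_1|\mathbf x|^2$ (Case 1 in the proof of Theorem 1).

**Example 2: a mixed element in three dimensions.** For $n=m$, the same device needs a curve of degree $2m+3$ and order $p^2$ directions. Sections 4 and 5 construct curves of degree only $O(\sqrt p)$ that do the job with order $p^{3/2}$ directions.

## 3 The Basis Elements and Their Errors

Throughout, $d\ge3$, $\nu=(d-2)/2$ and $p=n+2m$. Positive constants $c$, $C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $d$. A *form* is a real homogeneous polynomial.

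Let $\sigma$ be the uniform probability measure on the unit sphere $\Omega_d\subset R^d$, and let $\|\cdot\|_\sigma$ be its $L^2$ norm. The space $\mathcal H_j$ of real spherical harmonics of degree $j$ has dimension $h_j\asymp(j+1)^{2\nu}$. Its reproducing kernel is $h_jP_j(\xi^T\eta)$, where $P_j$ is the Gegenbauer polynomial of index $\nu$ with $P_j(1)=1$. Writing $(a)_l$ for the rising factorial, the Funk–Hecke formula (Muller, 1966) gives

$$(\xi^T\eta)^p=\sum_{j+2l=p}\mu_{j,p}\,h_jP_j(\xi^T\eta),\qquad \mu_{j,p}=\frac{p!}{2^p\,l!\,(d/2)_{j+l}}. \tag{3}$$

We put $\mu=\mu_{n,p}=1/(\lambda_{nmd}\omega_d)$.

For $S\in\mathcal H_n$ with $\|S\|_\sigma=1$, and $\mathbf x=r\xi$, the basis element is

$$J_S(\mathbf x)=(-2)^m m!\,r^nS(\xi)L_m^{n+\nu}(r^2/2)=\frac1\mu\int H_p(\eta^T\mathbf x)S(\eta)\,d\sigma(\eta). \tag{4}$$

Here $H_p$ is the monic Hermite polynomial. The second equality is Lemma 3 of Zhao and Atkeson. It holds because both sides lie in the span of the Hermite polynomials of total degree $p$, and by (3) they have the same leading form. Up to normalization, $J_{njm}$ is $J_S$ with $S$ taken from a basis of $\mathcal H_n$.

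**Definition 1** *Let $RE(S,X)$ be the infimum of $\|J_S-\hat f\|^2/\|J_S\|^2$ over networks (1) with square integrable node functions. For $S$ uniformly distributed on the unit sphere of $\mathcal H_n$, put*

$$E_N^-=\mathbb E_S\inf_{|X|\le N}RE(S,X),\qquad E_N^+=\inf_{|X|\le N}\ \sup_S RE(S,X).$$

*Let $N^\pm(\epsilon)$ be the least $N$ with $E_N^\pm\le\epsilon$.*

Thus $N^-$ allows directions adapted to the target and asks only for a small average error. For $N^+$, one set of directions must serve every target. Clearly $N^-\le N^+$.

A form $u$ of degree $p$ can be written $u(\mathbf x)=\langle U,\mathbf x^{\otimes p}\rangle$ for a unique symmetric tensor $U$. Let $[u]$ be the Euclidean norm of $U$. On $\Omega_d$, write $u=\sum_j u_j$ with $u_j\in\mathcal H_j$.

**Lemma 1** *We have $[u]^2=\sum_j\|u_j\|_\sigma^2/\mu_{j,p}$. The tensor $F_S=\mu^{-1/2}\int S(\eta)\,\eta^{\otimes p}d\sigma$ has norm one, and $RE(S,X)$ is its squared distance from the span of $\{\eta^{\otimes p}:\eta\in X\}$. Moreover,*

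$$\sup_S RE(S,X)=\sup\left\{\|u_n\|_\sigma^2/\mu:\ u\text{ a form of degree }p,\ [u]\le1,\ u=0\text{ on }X\right\}. \tag{5}$$

## 4 Using Complex Directions for Approximation

By (5), we want zeros that force $u_n$ to be small. We first look for them on complexified great circles

$$\gamma(\theta)=\xi\cos\theta+\zeta\sin\theta,\qquad\theta\in\mathbb C,$$

where $(\xi,\zeta)$ is an orthonormal pair in $R^d$. For $n,m\ge1$, define

$$t=\tfrac14\log(1+n/m),\qquad b=\min(t,1)\asymp n/p,\qquad W=\mu P_n(\cosh 2t)\ge\mu. \tag{6}$$

The height $\operatorname{Im}\theta=t$ is where the component $u_n$ is most visible. The next lemma makes this precise. It starts from Gutzmer's formula for the sphere (see Lassalle, 1978).

**Lemma 2** *Let $u$ be a form of degree $p$ with $[u]\le1$, and put $f(\theta)=u(\gamma(\theta))e^{in(\theta-it)}$. For a uniformly distributed pair $(\xi,\zeta)$ and $|\theta-it|\le b/2$,*

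$$\mathbb E|f(it)|^2\ge W\|u_n\|_\sigma^2/\mu,\qquad \mathbb E|f(\theta)|^2\le CWe^{Cm|\theta-it|^2}. \tag{7}$$

So $f$ varies on the scale $m^{-1/2}$, and zeros that are more closely spaced will make $f(it)$ small. We need such zeros on every great circle. We obtain them by summing peak polynomials over separated nets, a device from the construction of inner functions in the ball (see Rudin, 1986).

Let $T_\kappa$ be the Tschebyscheff polynomial of degree $\kappa$. Call a real polynomial *oscillating of order $\kappa$*, with axis $\mathbf e\in\Omega_d$, if it has the shape

$$Q(\mathbf x)=T_\kappa(\mathbf e^T\mathbf x)+R(\mathbf x),\qquad \deg R\le\kappa/2,\qquad |R|\le\tfrac12\text{ on }\Omega_d. \tag{8}$$

**Lemma 3** *There is $C_0=C_0(d)$ with the following property. For each even $k\ge C_0/b$ there is a family $\mathcal Q$ of at most $C$ real polynomials such that every pair $(\xi,\zeta)$ admits $Q\in\mathcal Q$ and $\theta_0\in R$ for which $Q\circ\gamma$ has a zero within $1/k$ of each point*

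$$\theta_0+2\pi l/k+it,\qquad l\in\mathbb Z,\quad|\theta_0+2\pi l/k|\le b/4. \tag{9}$$

*If $t>1$, each $Q$ is an irreducible form of degree $k+1$. If $t\le1$, each $Q$ is oscillating of order $4k$, and the above zeros $z=\gamma(\theta)$ satisfy $|z|\le6$, $|\mathbf e^Tz|\le1/2$ and $|\operatorname{Im}z|\le4t$.*

## 5 Replacing Complex Directions by Real Ones

A network can use only real directions. For both kinds of polynomial in Lemma 3, finitely many real zeros control the complex ones.

**Lemma 4** *Let $Q$ be an irreducible form of odd degree $\kappa$. There is $X\subset\Omega_d$ with $|X|\le C\kappa(p+1)^{d-2}$ such that every form of degree $p$ vanishing on $X$ is divisible by $Q$.*

This is too expensive when $n$ is much smaller than $p$. In that range we truncate $u$ at a degree comparable to $n$. The truncation no longer vanishes on $X$, so we need a stable version of Lemma 4.

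**Lemma 5** *Let $Q$ be as in (8), and let $D\ge\kappa$. There is $X\subset\Omega_d$ with $|X|\le C\kappa D^{d-2}$ such that*

$$|v(z)|\le2e^{CD|\operatorname{Im}z|}\max_X|v| \tag{10}$$

*for every polynomial $v$ of degree at most $D$ and every $z\in\mathbb C^d$ with $z^Tz=1$, $Q(z)=0$, $|z|\le6$ and $|\mathbf e^Tz|\le1/2$.*

The truncation error is estimated locally, which avoids logarithmic losses. For an integer $D\ge1$, let $\chi$ be the Gegenbauer polynomial of degree $D$ and index $\nu+1$, with $\chi(1)=1$. For $r\ge1$, put

$$u^{(0)}=\sum_{j\le D}u_j,\qquad u^{(r)}=\sum_{rD<j\le(r+1)D}u_j,\qquad M_r(\xi)=\max_{\eta\in\Omega_d}|u^{(r)}(\eta)\chi(\xi^T\eta)|.$$

**Lemma 6** *If $s>0$ and $|\theta-is|\le s/2$, then $|\chi(\cos\theta)|\ge e^{-3Ds}$. Suppose also that $D\ge2n$, that $u$ is a form of degree $p\ge1$ with $[u]\le1$, and that the probability measure $\tau$ on $\Omega_d$ agrees with $\sigma$ on polynomials of degree at most $2D$. Then*

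$$\|M_r\|_{L^2(\tau)}\le C\sqrt\mu\;r^{d/2}e^{-r^2D^2/(12p)}. \tag{11}$$

## 6 Using Too Few Directions for Approximation

A combination of $N$ tensors $\eta^{\otimes p}$, rearranged as a matrix, has rank at most $N$ however large its coefficients are. This is Sylvester's catalecticant bound (see Reznick, 1992). Estimating the singular values of the corresponding matrices for $F_S$ gives the following result.

**Lemma 7** *Put $N_0=\sqrt{m+1}\,(n+\sqrt{m+1})^{d-2}$. For every $N$,*

$$E_N^-\ge1-C\sqrt{N/N_0}. \tag{12}$$

*For every real $K$ with $\sqrt{m+1}\le K\le m+1$,*

$$N\le cK(n+K)^{d-2}\quad\Longrightarrow\quad E_N^-\ge e^{-CK^2/(m+1)}. \tag{13}$$

By (12), far fewer than $N_0$ directions capture almost none of the energy of a typical element.

## 7 Using Optimal Directions for Approximation

The constructions of Sections 4 and 5 match these lower bounds.

**Theorem 1** *Let $d\ge3$. There are $c,C>0$, depending only on $d$, such that for all $n,m\ge0$ and $0<\epsilon\le1/2$,*

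$$cK(n+K)^{d-2}\ \le\ N^-(\epsilon)\ \le\ N^+(\epsilon)\ \le\ CK(n+K)^{d-2}, \tag{14}$$

*where $K=\min\{m+1,\sqrt{(m+1)\log(1/\epsilon)}\}$.*

The upper bound uses least squares on fixed directions. Adapting the directions to $S$ therefore saves at most a constant factor on average. If the fixed set is rotated at random, each direction becomes uniformly distributed, as in (2), and the guarantee is unchanged. The directions are then no longer independent.

For fixed $\epsilon$ the optimal order is $N_0$. For $p\ge1$, estimates (15) and (22) in the appendix give

$$\lambda_{nmd}\,\omega_d\ \ge\ cN_0\,e^{n^2/(2p)}(1+n^2/p)^{-\nu}.$$

Also, (15) shows that $\lambda_{nmd}\omega_d$ is of order $N_0$ when $n^2/p$ stays bounded. So the Monte Carlo scheme has the optimal order, for fixed $\epsilon$, exactly when $n^2/p$ stays bounded. Its cost grows like $1/\epsilon$, while (14) grows at most like a power of $\log(1/\epsilon)$.

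The ranking of the elements also changes. At a fixed degree $p$, the radial element still has the smallest order, $N_0\asymp p^{(d-1)/2}$. The largest order is $p^{d-3/2}$, reached when $n$ and $m$ are both comparable to $p$. Harmonic elements need fewer directions than these by a factor $\sqrt p$. In three dimensions they need the same order as the radial element.

## 8 Conclusion

Both angular smoothness (small $n$) and Laplacian smoothness (small $m$) reduce the number of hidden units that a projection pursuit learning network needs. Theorem 1 gives the exact order of their combined effect on the basis elements.

The theorem concerns a fixed dimension $d\ge3$, and we have not tracked how its constants grow with $d$. It counts directions only, and the node functions in the upper bound can be large. Its lower bound is an average over $S$ and cannot hold for every $S$ in general. For example, $\operatorname{Re}(x_1+ix_2)^n$ needs at most $n+1$ directions in any dimension.

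## 9 Appendix

We use three estimates. With $p=j+2l$, formula (3) gives

$$\mu_{j,p}\asymp(p+1)^{-\nu}2^{-p}\binom pl, \tag{15}$$

$$\frac{\mu_{j+2,p}}{\mu_{j,p}}=\frac{p-j}{p+j+d}\le\exp\left(-\frac{(j+2)^2-j^2}{2p+2}\right). \tag{16}$$

The inequality follows from $(1-x)/(1+x)\le e^{-2x}$ with $x=(j+1)/(p+1)$. The third estimate is

$$P_j(\cosh2s)\asymp e^{2js}\,(1+j\min(s,1))^{-\nu},\qquad s\ge0. \tag{17}$$

Indeed, Laplace's integral reads $P_j(\cosh2s)=e^{2js}\,\mathbb E(1-aB)^j$, where $a=1-e^{-4s}$ and $B$ has the Beta$(\nu,\nu)$ distribution. We have $\Pr(B\le x)\asymp x^\nu$ on $[0,1]$. The upper bound follows from $(1-aB)^j\le e^{-jaB}$, and the lower bound from the event $B\le1/(2+2ja)$.

We also use the standard fact that a trigonometric polynomial of degree $D$, bounded by $M$ on the real axis, is bounded by $Me^{D|\operatorname{Im}\theta|}$ everywhere.

**Proof of Lemma 1 (5):**

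Let $S_{j\alpha}$ be an orthonormal basis of $\mathcal H_j$. By (3), the tensors $F_{j\alpha}=\mu_{j,p}^{-1/2}\int S_{j\alpha}(\eta)\eta^{\otimes p}d\sigma$, for $j=p,p-2,\dots$, are orthonormal. By a count of dimensions they form a basis of the symmetric tensors, and

$$\eta^{\otimes p}=\sum_{j,\alpha}\sqrt{\mu_{j,p}}\,S_{j\alpha}(\eta)F_{j\alpha}. \tag{18}$$

This gives the formula for $[u]$, and also $\langle U,F_S\rangle=\mu^{-1/2}\int u_nS\,d\sigma$.

The projection of $g(\eta^T\mathbf x)$ on the Hermite polynomials of total degree $p$ is a multiple of $H_p(\eta^T\mathbf x)$. So the best node functions are multiples of $H_p$. Since $\langle H_p(\xi^T\mathbf x),H_p(\eta^T\mathbf x)\rangle=p!\,(\xi^T\eta)^p$, the map $H_p(\eta^T\mathbf x)/\sqrt{p!}\mapsto\eta^{\otimes p}$ extends to a linear isometry. By (4) it sends $J_S/\|J_S\|$ to $F_S$, which proves the statement about $RE(S,X)$. Finally, $U$ is orthogonal to all $\eta^{\otimes p}$ with $\eta\in X$ exactly when $u$ vanishes on $X$. This proves (5). ∎

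**Proof of Lemma 2 (7):**

For real $\theta,\theta'$, the Funk–Hecke formula gives

$$\mathbb E\,u(\gamma(\theta))u(\gamma(\theta'))=\sum_j\|u_j\|_\sigma^2P_j(\cos(\theta-\theta')).$$

Both sides are entire in $(\theta,\theta')$. Taking $\theta'=\bar\theta$ and $s=\operatorname{Im}\theta$, we get

$$\mathbb E|f(\theta)|^2=\sum_j\frac{\|u_j\|_\sigma^2}{\mu_{j,p}}\,W_j,\qquad W_j=\mu_{j,p}P_j(\cosh2s)e^{-2n(s-t)}.$$

The term $j=n$ gives the first inequality. For the second, it suffices to show $W_j/W\le Ce^{Cm(s-t)^2}$ for all $j=p-2l$.

Put $y=-8(s-t)$, so that $|y|\le4$. By (15) and (17),

$$\frac{W_j}{W}\asymp r_l\,e^{y(l-m)/2}\left(\frac{1+nb}{1+jb}\right)^{\nu},\qquad r_l=\frac{\binom pl}{\binom pm}\left(\frac m{p-m}\right)^{l-m}\le\frac{m!\,m^{l-m}}{l!}.$$

Stirling's formula and the bound $x^l/l!\le Ce^x/\sqrt x$, with $x=me^y$, give

$$r_le^{y(l-m)}\le Ce^{m(e^y-1-y)}\le Ce^{Cmy^2}.$$

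It remains to bound $\sqrt{r_l}\,((1+nb)/(1+jb))^\nu$ by a constant. If $j\ge n/2$, this follows from $r_l\le1$. If $j<n/2$, then $l-m>n/4$. Since $l\le p/2$, we then have

$$r_l\le\prod_{a=1}^{l-m}\left(1-\frac a{m+a}\right)\le e^{-(l-m)^2/p}\le e^{-n^2/(16p)}.$$

The square root of this absorbs $(1+nb)^\nu\le C(1+n^2/p)^\nu$. ∎

**Proof of Lemma 3 (9):**

We choose small constants $\delta$ and $\beta$, and then a large $C_0$, all depending only on $d$. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be coordinate vectors. It suffices to treat pairs with $|\xi-\mathbf e_1|,|\zeta-\mathbf e_2|\le\delta$, since a bounded number of rotations of this set cover all pairs. Put

$$\Gamma=\{a\in\Omega_d:a_1=0,\ |a-\mathbf e_2|\le\tfrac1{10}\},\qquad\Theta=\{\theta:|\operatorname{Re}\theta|\le b/2,\ |\operatorname{Im}\theta-t|\le1/k\}.$$

*Geometry.* For a unit vector $a$, write $a^T\gamma(\theta)=\rho_a\cos(\theta_a-\theta)$. Here $\theta_a$ is real and $\rho_a$ is the length of the projection of $a$ on the plane of $\xi$ and $\zeta$. For $a\in\Gamma$ we have $\rho_a\ge0.9$ and $|\theta_a-\pi/2|\le2\delta$.

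The plane contains a point $a_*\in\Gamma$, and $1-\rho_a\asymp|a-a_*|^2$ on $\Gamma$. To see this, write the projection of $a$ as $xa_*+y\xi$. Its distance from $a$ is $\Delta=(1-\rho_a^2)^{1/2}\le|a-a_*|$. Comparing first coordinates gives $|y|\le2\Delta$. Hence $|a-xa_*|\le3\Delta$, and so $|a-a_*|\le5\Delta$.

*Two estimates for $T_k$.* Let $\theta\in\Theta$ and $s=\operatorname{Im}\theta$, and define $s'$ by $\sinh s'=\rho_a\sinh s$. The point $a^T\gamma(\theta)$ lies in the filled ellipse with semiaxes $\cosh s'$ and $\sinh s'$. So for every unit $a$ and every $\kappa$,

$$|T_\kappa(a^T\gamma(\theta))|\le e^{\kappa s'},\qquad s'\le\min\{\rho_a\sinh s,\ s-(1-\rho_a)\tanh s\}. \tag{19}$$

For $a\in\Gamma$, consider $\Psi(\varphi)=\arccos(\rho_a\cos\varphi)-\varphi$ on the strip $|\operatorname{Re}\varphi-\pi/2|<1$. The cosine maps this strip onto a region that is star-shaped about $0$ and on which $|1-w^2|\ge c(1+|w|^2)$. Thus $\Psi$ is analytic, and differentiation in $\rho_a$ gives $|\Psi|\le C(1-\rho_a)$. By Cauchy's estimate, the same bound holds for $\Psi'$ when $|\operatorname{Re}\varphi-\pi/2|\le3/4$.

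Hence $|\Psi(\theta_a-\theta)-\Psi(\theta_a)|\le C(1-\rho_a)\min(|\theta|,1)\le Cb(1-\rho_a)$ on $\Theta$. With the real number $\theta_a'=\theta_a+\Psi(\theta_a)$, we obtain

$$T_k(a^T\gamma(\theta))=\cos\big(k(\theta_a'-\theta)+O(kb(1-\rho_a))\big),\qquad a\in\Gamma,\ \theta\in\Theta. \tag{20}$$

*The peak sum.* Take a maximal $\beta/\sqrt{kb}$-separated subset of $\Gamma$. Greedy coloring splits it into classes that are $1/(\beta\sqrt{kb})$-separated. The number of classes is bounded in terms of $\beta$ and $d$. For each class $\mathcal A$, put

$$g(\mathbf x)=2e^{-kt}\sum_{a\in\mathcal A}T_k(a^T\mathbf x).$$

Given $(\xi,\zeta)$, choose a class with a point $a$ within $\beta/\sqrt{kb}$ of $a_*$, and set $\theta_0=\theta_a'$. By (20), this point contributes $e^{ik(\theta_0+it-\theta)}+O(\beta^2+e^{-kt})$ to $g(\gamma(\theta))$. By (19), any other $a'\in\mathcal A$ contributes at most $C\exp(-ckb|a'-a_*|^2)$. By separation, these other terms total at most $C\sum_{l\ge1}l^de^{-cl^2/\beta^2}$. For small $\beta$ and large $C_0$, therefore,

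$$|g(\gamma(\theta))-e^{ik(\theta_0+it-\theta)}|\le\tfrac1{10}\quad\text{on }\Theta.$$

The circles of radius $1/k$ about the points (9) lie in $\Theta$. On them, $|1-e^{ik(\theta_0+it-\theta)}|\ge3-e>1/4$. By Rouché's theorem, any analytic function within $1/10$ of $1-g\circ\gamma$ on $\Theta$ has a zero inside each circle. It remains to attach a suitable $Q$ to each $g$.

*The case $t>1$.* Since $g$ is even, $x_2(1-g)$ agrees with a form of degree $k+1$ on the complex sphere $z^Tz=1$. Nonsingular forms are dense, and for $d\ge3$ they are irreducible, because two factors would have a common zero in complex projective space. The points $z=\gamma(\theta)$, $\theta\in\Theta$, stay in a bounded set and satisfy $|z_2|\ge1/2$. So a sufficiently close irreducible form $Q$ has $|Q(z)/z_2-(1-g(z))|\le1/10$ at all of them.

*The case $t\le1$.* Put

$$Q(\mathbf x)=T_{4k}(x_3)+\tfrac14T_k(x_2)(1-g(\mathbf x)).$$

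On $\Omega_d$ we have $|g|\le C(kt)^de^{-kt}\le1$. So $Q$ is oscillating of order $4k$ with axis $\mathbf e_3$.

On $\Theta$ we have $s\le2t\le2$, and $\rho_{\mathbf e_3}\le2\delta$. This gives the three bounds on $z$. It also gives $|T_{4k}(z_3)|\le e^{kt/4}$, by (19). By (20) with $a=\mathbf e_2$,

$$|T_k(z_2)|\ge\sinh(kt-1-C\delta kt)\ge e^{kt/2}.$$

Thus $4Q(z)/T_k(z_2)$ is within $4e^{-kt/4}\le1/10$ of $1-g(z)$. ∎

**Proof of Lemma 4:**

An irreducible real polynomial that changes sign divides every real polynomial vanishing on its real zeros (Bochnak, Coste and Roy, 1998, Theorem 4.5.1). A form of odd degree changes sign. So on forms of degree $p$, the evaluations at the zeros of $Q$ in $\Omega_d$ have the multiples of $Q$ as their common kernel. This kernel has codimension at most $\kappa\binom{p+d-2}{d-2}$. Choose $X$ so that its evaluations are a basis for the span of all these evaluations. ∎

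**Proof of Lemma 5 (10):**

Let $M$ be the maximum of $|v|$ over the zeros of $Q$ in $\Omega_d$. For orthonormal $y_0,y_1\perp\mathbf e$, put

$$y(w)=y_0\cos w+y_1\sin w,\qquad z(\varphi,w)=\mathbf e\cos\varphi+y(w)\sin\varphi,$$

$$G(\varphi,w)=Q(z(\varphi,w))=\cos\kappa\varphi+R(z(\varphi,w)).$$

The last term is a trigonometric polynomial of degree at most $\kappa/2$ in each variable. For real $w$, the function $G$ changes sign between consecutive multiples of $\pi/\kappa$, so all its $2\kappa$ roots $\varphi$ modulo $2\pi$ are real. For complex $w$, a root satisfies

$$\sinh(\kappa|\operatorname{Im}\varphi|)\le\tfrac12e^{\kappa(|\operatorname{Im}\varphi|+|\operatorname{Im}w|)/2},$$

and hence $|\operatorname{Im}\varphi|\le|\operatorname{Im}w|+2/\kappa$.

*From real zeros to complex zeros.* Let $\Phi(w)$ be the maximum of $\log|v(z(\varphi,w))|$ over the roots. Now $2e^{i\kappa\varphi}G$ is a monic polynomial in $e^{i\varphi}$ with constant term $1$ and coefficients entire in $w$. Substitute its companion matrix for $e^{i\varphi}$ in $v(z(\varphi,w))$. This exhibits $\Phi$ as the logarithm of the spectral radius of an entire matrix function. Such a function is subharmonic by Vesentini's theorem (Ransford, 1995, Section 6.4).

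By the bound on the roots, $\Phi(w)-2D|\operatorname{Im}w|$ is bounded above. It is at most $\log M$ on the real axis. The maximum principle in each half plane gives

$$|v(z(\varphi,w))|\le Me^{2D|\operatorname{Im}w|}\qquad\text{whenever }G(\varphi,w)=0. \tag{21}$$

*The set $X$.* Take a $c_2/D$-net $\mathcal Y$, in geodesic distance, of the unit sphere of $\mathbf e^\perp$, with $|\mathcal Y|\le CD^{d-2}$. Let $X$ consist of the zeros of $Q$ on the great circles through $\mathbf e$ and the points of $\mathcal Y$. Then $|X|\le2\kappa|\mathcal Y|$.

Choose $y_0,y_1$ so that $M$ is attained at $z(\varphi_0,0)$ and $y(w_1)\in\mathcal Y$ for some $0\le w_1\le c_2/D$. Since $|\cos\kappa\varphi_0|\le1/2$, Bernstein's inequality gives

$$|\partial_\varphi G(\varphi_0,0)|\ge\kappa(\sqrt3/2-1/4).$$

Also $|G|\le4$ for $|\varphi-\varphi_0|,|w|\le1/\kappa$. The implicit function theorem, in the variables $\kappa\varphi$ and $\kappa w$, gives an analytic root $\varphi(w)$ with $\varphi(0)=\varphi_0$ on $|w|\le c_1/\kappa$. Here $c_1\le1$ is an absolute constant.

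By (21), $|v(z(\varphi(w),w))|\le e^2M$ on $|w|\le c_1/D$. By the Schwarz lemma, the values of this function at $0$ and $w_1$ differ by at most $2e^2Mc_2/c_1$. Take $c_2=c_1/(4e^2)$. Since $z(\varphi(w_1),w_1)\in X$, we get $M\le2\max_X|v|$.

*The given point $z$.* Put $y=(z-(\mathbf e^Tz)\mathbf e)/\sqrt{1-(\mathbf e^Tz)^2}$. This map is Lipschitz on $\{|z|\le6,\ |\mathbf e^Tz|\le1/2\}$ and is real at real points. So $|\operatorname{Im}y|\le C|\operatorname{Im}z|$. Since $y^Ty=1$, the real and imaginary parts of $y$ are orthogonal. Thus $y=y(w)$ for suitable $y_0,y_1$ and a purely imaginary $w$ with $\sinh|w|=|\operatorname{Im}y|$. Then $z=z(\arccos\mathbf e^Tz,\,w)$, and (21) gives (10). ∎

**Proof of Lemma 6 (11):**

The zeros of $\chi$ lie in $(-1,1)$, and $|\chi|\le1$ on that interval. So $D\operatorname{Im}\theta-\log|\chi(\cos\theta)|$ is nonnegative and harmonic in the upper half plane. At $\theta=is$ it is at most $Ds$, because $\chi(\cosh s)\ge1$. Harnack's inequality bounds it by $3Ds$ on $|\theta-is|\le s/2$.

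The polynomial $\chi$ is proportional to $\sum_jh_jP_j$, summed over $j=D,D-2,\dots$. Hence for every $\eta\in\Omega_d$,

$$\int\chi(\xi^T\eta)^2d\tau(\xi)=\Big(\sum_jh_j\Big)^{-1}\le CD^{1-d}.$$

By the addition theorem, a polynomial $v$ of degree at most $(r+2)D$ satisfies $\max_{\Omega_d}|v|^2\le C(rD)^{d-1}\|v\|_\sigma^2$. Apply this to $u^{(r)}(\eta)\chi(\xi^T\eta)$ and integrate in $\xi$. The result is $\int M_r^2d\tau\le Cr^{d-1}\|u^{(r)}\|_\sigma^2$.

For $j\ge2n$, (16) gives $\mu_{j,p}\le\mu e^{-j^2/(6p)}$. So $\|u^{(r)}\|_\sigma^2\le\mu e^{-r^2D^2/(6p)}$ by Lemma 1. ∎

**Proof of Lemma 7 (12):**

The case $p=0$ is trivial. For $p_1+p_2=p$, regard $F_S$ as a matrix $\mathsf F_{p_1}$ whose rows are indexed by its first $p_1$ slots. Matrix norms below are Frobenius norms unless stated otherwise. A combination of $N$ tensors $\eta^{\otimes p}$ becomes a matrix of rank at most $N$. By the Eckart–Young theorem and the Cauchy–Schwarz inequality, for $|X|\le N$,

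$$(1-RE(S,X))^2\le N\operatorname{tr}\big((\mathsf F_{p_1}\mathsf F_{p_1}^T)^2\big)\qquad\text{for every }p_1.$$

Let $v$ be the form with tensor $F_S$, so that $v=\sqrt\mu\,S$ on $\Omega_d$. Then $[v^2]^2$ is the average of $\langle F_S\otimes F_S,\pi(F_S\otimes F_S)\rangle$ over the permutations $\pi$ of the $2p$ slots. Each term is one of the traces above. (This expansion is familiar from Nualart and Peccati, 2005.) Therefore $1-E_N^-\le(N\,\mathbb E_S[v^2]^2)^{1/2}$.

For a form $w$ of degree $l$, the number $[w]^2$ is $\binom{l+d-1}{d-1}$ times the mean of $|w|^2$ on the unit sphere of $\mathbb C^d$. Since $v(z)$ is linear in $S$, we have $\mathbb E_S|v(z)|^4\le3(\mathbb E_S|v(z)|^2)^2$. Together with $[v]=1$, this gives

$$\mathbb E_S[v^2]^2\le3\cdot2^{d-1}\max_{|z|=1}\mathbb E_S|v(z)|^2.$$

A dense set of points $z$ are complex multiples of points $\gamma(is)$ with $s\ge0$. We have $|\gamma(is)|^2=\cosh2s$ and $\mathbb E_S|v(\gamma(is))|^2=\mu P_n(\cosh2s)$. Put $y=\tanh2s$. By (15) and (17), for such $z$ with $|z|=1$,

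$$\mathbb E_S|v(z)|^2\asymp p^{-\nu}(1+ny)^{-\nu}\binom pm\Big(\frac{1-y}2\Big)^m\Big(\frac{1+y}2\Big)^{p-m}.$$

Stirling's formula and Pinsker's inequality give

$$\binom pm\Big(\frac{1-y}2\Big)^m\Big(\frac{1+y}2\Big)^{p-m}\le\frac C{\sqrt{m+1}}\,e^{-(n-py)^2/(2p)}. \tag{22}$$

If $y\ge n/(2p)$, use the factor $(1+ny)^{-\nu}$. Otherwise the exponential is at most $e^{-n^2/(8p)}$. In both cases,

$$\mathbb E_S|v(z)|^2\le C(m+1)^{-1/2}(p+n^2)^{-\nu}\le C/N_0.\qquad∎$$

**Proof of Lemma 7 (13):**

Put $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$, $m_1=\lfloor m/2\rfloor$, $m_2=m-m_1$, and $p_a=n_a+2m_a$ for $a=1,2$. By (18), in orthonormal bases the entries of $\mathsf F_{p_1}$ are

$$(\mu_{j,p_1}\mu_{j',p_2}/\mu)^{1/2}\int S\,S_{j\alpha}S_{j'\alpha'}\,d\sigma.$$

We will select some row degrees $j$ and column degrees $j'$. We will also choose positive weights $w_j,w'_{j'}$ and $\Lambda>0$ such that

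$$\mu_{j,p_1}\mu_{j',p_2}/\mu\ge\Lambda\,w_jw'_{j'} \tag{23}$$

for the selected degrees. Let $\mathsf A$ be the matrix on these degrees with entries $(w_jw'_{j'})^{1/2}\int S\,S_{j\alpha}S_{j'\alpha'}d\sigma$. Deleting or rescaling rows and columns does not increase rank. Hence

$$E_N^-\ge\Lambda\,\mathbb E_S\min_{\operatorname{rank}\mathsf B\le N}\|\mathsf A-\mathsf B\|^2.$$

*A moment bound.* Let $T=\mathbb E\|\mathsf A\|^2$, and let $V$ be the larger of the operator norms of $\mathbb E\mathsf A\mathsf A^T$ and $\mathbb E\mathsf A^T\mathsf A$. Write $\mathsf A=\sum_\alpha y_\alpha\mathsf A_\alpha$, where $y$ is the coordinate vector of $S$.

The fourth moments of $y$ are sums over three pairings, divided by $h_n(h_n+2)$. Bound the crossing pairing using $\operatorname{tr}\mathsf M^2\le\operatorname{tr}\mathsf M\mathsf M^T$ with $\mathsf M=\mathsf A_\alpha\mathsf A_{\alpha'}^T$. This gives

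$$\mathbb E\|\mathsf A\mathsf A^T\|^2\le\|\mathbb E\mathsf A\mathsf A^T\|^2+2\|\mathbb E\mathsf A^T\mathsf A\|^2\le3TV.$$

The Eckart–Young theorem and the Cauchy–Schwarz inequality now yield

$$E_N^-\ge\Lambda\big(T-\sqrt{3NTV}\big)\ge\Lambda T/2\qquad\text{if }N\le T/(12V). \tag{24}$$

Put $G_{jj'}=h_jh_{j'}\int(P_nP_jP_{j'})(\xi^T\eta)\,d\sigma(\eta)$. Since $\mathbb E\,S(\xi)S(\eta)=P_n(\xi^T\eta)$, the block $(j,j')$ of $\mathsf A$ has mean squared norm $w_jw'_{j'}G_{jj'}$. The matrix $\mathbb E\mathsf A\mathsf A^T$ commutes with rotations. By Schur's lemma it acts on $\mathcal H_j$ as the scalar $h_j^{-1}\sum_{j'}w_jw'_{j'}G_{jj'}$. The analogous statement holds for $\mathbb E\mathsf A^T\mathsf A$.

Because $K^2\ge m+1$, it suffices by (24) to arrange

$$T/V\ge cK(n+K)^{d-2},\qquad\Lambda T\ge ce^{-CK^2/(m+1)}. \tag{25}$$

*The case $n\le K/16$.* Put $k=\lfloor K/16\rfloor\ge n$. Select $j=n_1+2r$ for $0\le r\le k$, and all $j'\le4k$ of the parity of $n_2$. Take all weights equal to $1$.

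Every $j'$ with $G_{jj'}\ne0$ for a selected $j$ is selected. The unrestricted sums are $\sum_{j'}G_{jj'}=h_j$ and $\sum_jG_{jj'}=h_{j'}$. So $V\le1$ and $T=\sum_jh_j\asymp K^{d-1}$.

The selected degrees satisfy $j\le p_1/2$ and $j'\le p_2/2$. Also $p_1+1\asymp p_2+1\asymp p+1\asymp m+1$. By (15) and Stirling's formula, (23) holds with $\Lambda=c(m+1)^{-(d-1)/2}e^{-CK^2/(m+1)}$. This proves (25).

*The case $n>K/16$.* Put $k=\lfloor K/256\rfloor\le n/16$ and $\vartheta=(m+1)/(n+m+1)$. Select

$$j=n_1+2r,\quad j'=n_2+2r',\quad|r|,|r'|\le k,\qquad w_j=\vartheta^r,\quad w'_{j'}=\vartheta^{r'}.$$

We use Dougall's formula (Andrews, Askey and Roy, 1999, Section 6.8). If $n+j+j'=2s$, then

$$\int P_nP_jP_{j'}\,d\sigma=\frac\nu{s+\nu}\,\frac{B_s}{A_s}\,\frac{A_{s-n}A_{s-j}A_{s-j'}}{B_nB_jB_{j'}},\qquad A_l=\frac{(\nu)_l}{l!},\quad B_l=\frac{(2\nu)_l}{l!},$$

with $A_l=0$ for $l<0$. Here $s-n=r+r'$, and every other index $l$ in the formula has $l+1\asymp n$. Hence $G_{jj'}\asymp n^\nu(1+r+r')^{\nu-1}$ if $r+r'\ge0$, and $G_{jj'}=0$ otherwise.

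Let $\Sigma=\sum_{l=0}^k(1+l)^{\nu-1}\vartheta^l$. Extending this sum to $2k$ increases it by at most a constant factor, as one sees by comparing term $l$ with term $\lfloor l/2\rfloor$. Each $l\in[0,k]$ equals $r+r'$ in at least $k+1$ ways. Thus

$$T\ge cKn^\nu\Sigma,\qquad V\le Cn^{-\nu}\Sigma.$$

This is the first half of (25). Next, $\vartheta^l\ge1/2$ for $l\le p/(4n)$, and $p/n\le33K$. So $\Sigma\ge c(p/n)^\nu$ and $T\ge cKp^\nu$.

It remains to find $\Lambda$. By (15),

$$\frac{\mu_{n_1,p_1}\mu_{n_2,p_2}}{\mu}\asymp p^{-\nu}\,\frac{\binom{p_1}{m_1}\binom{p_2}{m_2}}{\binom pm}=p^{-\nu}\,\frac{\binom m{m_1}\binom{n+m}{n_1+m_1}}{\binom p{p_1}}\asymp\frac{p^{-\nu}}{\sqrt{m+1}}.$$

The last step holds because each lower index on the right is within $3/2$ of half the upper index. If $k\ge1$, then by (16) each step from $j$ to $j+2$ in the selected range multiplies $\mu_{j,p_1}$ by

$$\frac{m_1-r}{n_1+m_1+r+d/2}=\vartheta\,e^{O(k/(m+1))}.$$

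The same is true for the columns. So (23) holds with $\Lambda=cp^{-\nu}(m+1)^{-1/2}e^{-CK^2/(m+1)}$. Since $K\ge\sqrt{m+1}$, the second half of (25) follows. ∎

**Proof of Theorem 1:**

*Lower bound.* Let $C'$ be the constant in the exponent of (13). If $\log(1/\epsilon)<2C'$, then $K\asymp\sqrt{m+1}$, and (12) gives $N^-(\epsilon)\ge cN_0$. Otherwise, apply (13) with

$$K'=\min\left\{m+1,\sqrt{(m+1)\log(1/\epsilon)/(2C')}\right\}\asymp K.$$

It gives $E_N^-\ge\sqrt\epsilon>\epsilon$ whenever $N\le cK'(n+K')^{d-2}$.

*Upper bound.* Let $q\ge1$ be an integer and put $K_q=\min\{m+1,\sqrt{q(m+1)}\}$. We construct $X$ with $|X|\le CK_q(n+K_q)^{d-2}$ such that

$$\|u_n\|_\sigma\le C2^{-q}\sqrt\mu \tag{26}$$

for every form $u$ of degree $p$ with $[u]\le1$ that vanishes on $X$. By (5), the theorem then follows on taking $q$ to be a sufficiently large constant multiple of $\log(1/\epsilon)$, rounded up.

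*Case 1: $q>m$.* Let $Q$ be an irreducible form of degree $2m+3$ close to $Q_0=x_1|\mathbf x|^{2m+2}$. Take $X$ from Lemma 4, so that $|X|\le C(m+1)(p+1)^{d-2}$. Then $u$ is a multiple of $Q$.

Multiplication by $Q_0$ is injective. So as $Q\to Q_0$, the space of multiples of $Q$ of degree $p$ converges to the corresponding space for $Q_0$. A multiple of $Q_0$ of degree $p$ agrees on $\Omega_d$ with a polynomial of degree at most $n-2$, and has no component in $\mathcal H_n$. Hence (26) holds when $Q$ is close enough to $Q_0$.

*Case 2: $q\le m$ and $n^2<qm$.* Here $p\le3m$. Put $D=\lceil C_1\sqrt{qm}\rceil$ with $C_1\ge2$. By Carathéodory's theorem, some probability measure $\tau$ on $\Omega_d$ with at most $CD^{d-1}$ atoms agrees with $\sigma$ up to degree $2D$. Let $X$ be its support.

On $X$ we have $|u^{(0)}|=|\sum_{r\ge1}u^{(r)}|\le\sum_{r\ge1}M_r$. By (11),

$$\|u_n\|_\sigma\le\|u^{(0)}\|_\sigma=\|u^{(0)}\|_{L^2(\tau)}\le C\sqrt\mu\sum_{r\ge1}r^{d/2}e^{-r^2C_1^2q/36}.$$

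This gives (26) for large $C_1$.

*Case 3: $q\le m$ and $qm\le n^2$.* Let $k$ be the least even integer with $k\ge C_2\sqrt{qm}$, and put $\varrho=40q/k$. We have $\sqrt{q/m}\le\min(1,n/m)\le Cb$ and $m\varrho^2\le1600q/C_2^2$. So for large $C_2=C_2(d)$ we have $kb\ge C_0$ and $\varrho\le b/2$, and the function $f$ of Lemma 2 satisfies

$$\mathbb E|f(\theta)|^2\le C4^qW\qquad\text{for }|\theta-it|=\varrho. \tag{27}$$

Take the family $\mathcal Q$ of Lemma 3. For each pair $(\xi,\zeta)$, some $Q\circ\gamma$ with $Q\in\mathcal Q$ has zeros $\theta_1,\dots,\theta_q$ satisfying

$$|\theta_l-it|\le8q/k=\varrho/5,\qquad|\theta_l-\theta_{l'}|\ge4|l-l'|/k.$$

Hermite's interpolation formula reads

$$f(it)=\sum_lf(\theta_l)\prod_{l'\ne l}\frac{it-\theta_{l'}}{\theta_l-\theta_{l'}}+\frac1{2\pi i}\oint_{|\theta-it|=\varrho}\frac{f(\theta)}{\theta-it}\prod_l\frac{it-\theta_l}{\theta-\theta_l}\,d\theta.$$

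The product in the integral has modulus at most $4^{-q}$. The moduli of the products in the sum total at most $\sum_l(2q)^{q-1}/((l-1)!(q-l)!)\le11^q$.

Suppose that $\max_l|f(\theta_l)|\le Z(\xi)$ for a measurable function $Z$. Take $L^2$ norms over $(\xi,\zeta)$, and use Minkowski's inequality, (7), (27) and $W\ge\mu$. We obtain

$$\|u_n\|_\sigma\le C2^{-q}\sqrt\mu+11^q\|Z\|_\sigma. \tag{28}$$

If $t>1$, then $p\le3n$. Let $X$ be the union of the sets from Lemma 4 for $Q\in\mathcal Q$, so that $|X|\le Ckn^{d-2}$. Each $Q$ divides $u$. We may therefore take $Z=0$, and (26) follows.

If $t\le1$, put $D=C_3n$, where the integer $C_3\ge2$ is large enough that $2D\ge4k$. Let $X$ be the union of the sets from Lemma 5 for $Q\in\mathcal Q$ and degree $2D$. Then $|X|\le CkD^{d-2}$.

Fix $(\xi,\zeta)$ and put $v_r(\mathbf x)=u^{(r)}(\mathbf x)\chi(\xi^T\mathbf x)$, a polynomial of degree at most $(r+2)D$. On $X$ we have $v_0=-\sum_{r\ge1}v_r$. At $z=\gamma(\theta_l)$, Lemma 5 gives

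$$|v_0(z)|\le2e^{CDt}\sum_{r\ge1}M_r(\xi).$$

For $r\ge1$, the growth bound for trigonometric polynomials gives $|v_r(z)|\le e^{2(r+2)Dt}M_r(\xi)$. Lemma 6 gives $|\chi(\xi^Tz)|=|\chi(\cos\theta_l)|\ge e^{-3Dt}$. Finally, $|e^{in(\theta_l-it)}|\le e^{nt}$. Since $u(z)\chi(\xi^Tz)=\sum_{r\ge0}v_r(z)$, we may take

$$Z=3\sum_{r\ge1}e^{CrDt}M_r.$$

By (11) and $t\le Cn/p$,

$$\|Z\|_\sigma\le C\sqrt\mu\sum_{r\ge1}r^{d/2}\exp\left(\Big(CrC_3-\frac{r^2C_3^2}{12}\Big)\frac{n^2}p\right),$$

where the constants $C$ do not depend on $C_3$. Now $n^2/p\ge\frac13\min(n,n^2/m)\ge q/3$. So for large $C_3=C_3(d)$ we have $\|Z\|_\sigma\le22^{-q}\sqrt\mu$. Then (28) gives (26), and $|X|\le C\sqrt{qm}\,n^{d-2}$. ∎

## 10 References

Andrews, G. E., Askey, R. and Roy, R. (1999) *Special Functions.* Cambridge University Press.

Bach, F. (2017) "On the Equivalence between Kernel Quadrature Rules and Random Feature Expansions". *Journal of Machine Learning Research*, 18(21).

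Belhadji, A., Bardenet, R. and Chainais, P. (2020) "Kernel Interpolation with Continuous Volume Sampling". arXiv:2002.09677.

Bochnak, J., Coste, M. and Roy, M.-F. (1998) *Real Algebraic Geometry.* Springer.

Bortolotto, C., Ganacim, F. and Oliveira, R. I. (2026) "Depth Separation for Neural Networks under Gaussian Measure". arXiv:2610.28800.

Canino, S. and Flavi, C. (2025) "Isotropic Rank of Harmonic Polynomials". arXiv:2512.05195.

Donoho, D. L. and Johnstone, I. M. (1989) "Projection-Based Approximation and a Duality with Kernel Methods". *The Annals of Statistics*, 17, 58-106.

Friedman, J. H. and Stuetzle, W. (1981) "Projection Pursuit Regression". *Journal of the American Statistical Association*, 76, 817-823.

Geuchen, P., Salanevich, P., Schavemaker, O. and Voigtlaender, F. (2024) "On Best Approximation by Multivariate Ridge Functions with Applications to Generalized Translation Networks". arXiv:2412.08453.

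Konovalov, V. N., Leviatan, D. and Maiorov, V. E. (2008) "Approximation by Polynomials and Ridge Functions of Classes of s-Monotone Radial Functions". *Journal of Approximation Theory*, 152, 20-51.

Lassalle, M. (1978) "Séries de Laurent des fonctions holomorphes dans la complexification d'un espace symétrique compact". *Annales Scientifiques de l'École Normale Supérieure*, 11, 167-210.

Maiorov, V. E. (1999) "On Best Approximation by Ridge Functions". *Journal of Approximation Theory*, 99, 68-94.

Muller, C. (1966) *Spherical Harmonics.* Lecture Notes in Mathematics 17, Springer.

Nualart, D. and Peccati, G. (2005) "Central Limit Theorems for Sequences of Multiple Stochastic Integrals". *The Annals of Probability*, 33, 177-193.

Oskolkov, K. I. (2008) "Linear and Nonlinear Methods of Relief Approximation". *Journal of Mathematical Sciences*, 155, 129-152.

Petrushev, P. P. (1998) "Approximation by Ridge Functions and Neural Networks". *SIAM Journal on Mathematical Analysis*, 30, 155-189.

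Ransford, T. (1995) *Potential Theory in the Complex Plane.* Cambridge University Press.

Reznick, B. (1992) *Sums of Even Powers of Real Linear Forms.* Memoirs of the American Mathematical Society, 96.

Rudin, W. (1986) *New Constructions of Functions Holomorphic in the Unit Ball of $\mathbb C^n$.* CBMS Regional Conference Series in Mathematics, 63.

Zhao, Y. and Atkeson, C. G. "Projection Pursuit Learning: Approximation Properties". Manuscript, MIT Artificial Intelligence Laboratory.
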